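# A short convergence proof for a penalized gap function method for equilibrium problems with nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Passacantando devised a descent method for equilibrium problems which linearizes the constraints and penalizes their violation. We give an elementary proof of their global convergence theorem. The setting is theirs: smooth data, convex constraints with a Slater point in a bounded polyhedron, and a bifunction which is convex in its second argument and satisfies a concavity type condition in the first. The proof evaluates one Lagrangian inequality at three points. It needs no generalized derivatives, no exact penalty theorem and no stability theory for moving feasible sets. The algorithm is unchanged, and three of the original hypotheses are not needed.

**Keywords.** Equilibrium problems, gap function, penalization, Lagrangian function, global convergence.

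## 1 Introduction

This note is concerned with the *equilibrium problem*

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\qquad \forall\, y\in C, \tag{EP}$$

for a bifunction $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and a compact set $C\subseteq\mathbb R^n$ described by convex constraints.

Descent methods solve (EP) by driving a gap function to zero (see e.g. [12]). For variational inequalities, Taji and Fukushima [15] made the gap function cheaper to evaluate by linearizing the constraints, and they handled unfeasible iterates with a penalty term. Bigi and Passacantando [3] extended this approach to (EP) and combined it with the parameter updates of [2, 16]. Their main result, [3, Theorem 3.2], is the global convergence of the resulting algorithm under a concavity type condition, recalled as (2) below. Other algorithms based on linearized constraints were given in [4], and gap functions for quasi-equilibria were studied through Clarke derivatives in [5].

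The only proof of this theorem known to us is the original one. It rests on seven preliminary results, which in turn use the continuity of the linearized feasible set [15], stability results for solutions and multipliers [10, 11], exact penalty theorems for nonsmooth programs [8] and Clarke's calculus [6]. We prove the whole theorem without these tools. Apart from elementary calculus, convexity and compactness, we use only the fact that the Karush-Kuhn-Tucker conditions hold at a minimizer of a differentiable function under affine constraints.

Section 2 states the Lagrangian inequality (1) and evaluates it at two points. The Slater point bounds the multipliers, while the current point shows that the penalized gap function controls the constraint violation. Section 3 evaluates it at a third point, the minimizer of the Lagrangian after a step taken with the multiplier frozen. This gives a descent estimate which is uniform over feasible and unfeasible points, and convergence follows directly.

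Several ingredients are borrowed. The multiplier bound is the classical Slater argument (see e.g. [13]), and the removal of the regularization in Lemma 2.2 is the usual auxiliary problem argument [3, 12]. Lemma 3.1 combines Danskin's argument [7] with the standard estimate of the penalty term in sequential quadratic programming [9]. Comparing Lagrangian values at two points, discarding the Hessian terms by convexity, and the way (2) and a failed descent test are exploited all come from [3]. Related ideas are the primal-dual merit function of [14] and the use of descent lemmas for minima of smooth functions (see e.g. [1]). Our contribution is to show that these elementary steps suffice for the theorem.

The following assumptions are in force throughout.

- *$C=\{y\in D: c_i(y)\le 0,\ i=1,\dots,m\}$, where the functions $c_i:\mathbb R^n\to\mathbb R$ are convex and twice continuously differentiable, and the polyhedron*
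$$D=\{y\in\mathbb R^n:\ \langle a_\ell,y\rangle\le b_\ell\ \ (1\le \ell\le r_1),\quad \langle a_\ell,y\rangle=b_\ell\ \ (r_1<\ell\le r)\}$$
*is bounded.*
- *Some $\hat y\in D$ satisfies $c_i(\hat y)<0$ for every $i$.*
- *$f$ is continuously differentiable and, for every $x\in D$, $f(x,\cdot)$ is convex and $f(x,x)=0$.*
- *The regularizing bifunction $h:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuously differentiable and, for every $x\in D$, $h(x,\cdot)$ is strictly convex, $h(x,x)=0$ and $\nabla_y h(x,x)=0$.*

All of them are assumed in [3]. That paper also requires that the equality constraints be linearly independent, that $\hat y$ satisfy the linear inequalities strictly, and that $\langle\nabla_xh(x,y)+\nabla_yh(x,y),y-x\rangle\ge0$ on $D\times D$. We do not use these three conditions.

## 2 Gap functions

We first recall the functions introduced in [3]. For $x\in D$ let

$$g_i(x,y)=c_i(x)+\langle\nabla c_i(x),y-x\rangle,\qquad P(x)=\{y\in D: g_i(x,y)\le0,\ i=1,\dots,m\}.$$

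Convexity gives $g_i(x,y)\le c_i(y)$, and hence $C\subseteq P(x)\subseteq D$. For $\alpha>0$ put $F_\alpha=f+\alpha h$. The strictly convex function $F_\alpha(x,\cdot)$ has exactly one minimizer $y_\alpha(x)$ on the nonempty compact polyhedron $P(x)$.

Fix $p\in[1,\infty]$, and let $q$ be its conjugate exponent. The gap function, the constraint violation and the penalized gap function are

$$\varphi_\alpha(x)=-F_\alpha(x,y_\alpha(x)),\qquad v(x)=\|c^+(x)\|_p,\qquad \psi_{\alpha,\varepsilon}(x)=\varphi_\alpha(x)+\frac1\varepsilon\,v(x),$$

where $\varepsilon>0$ and $c_i^+=\max\{0,c_i\}$. In particular, $\varphi_\alpha\le\psi_{\alpha,\varepsilon}$.

Consider the Lagrangian

$$L_\alpha(x,y,\lambda)=F_\alpha(x,y)+\sum_{i=1}^m\lambda_i\,g_i(x,y).$$

Let $\Lambda_\alpha(x)$ be the set of multiplier vectors of the linearized constraints. It consists of those $\lambda\in\mathbb R^m_+$ for which some $\mu\in\mathbb R_+^{r_1}\times\mathbb R^{r-r_1}$ satisfies

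$$\nabla_yL_\alpha(x,y_\alpha(x),\lambda)+\sum_{\ell=1}^r\mu_\ell a_\ell=0,\qquad \lambda_i\,g_i(x,y_\alpha(x))=0,\qquad \mu_\ell\,[\langle a_\ell,y_\alpha(x)\rangle-b_\ell]=0$$

for all $i$ and $\ell$. This set is nonempty because the constraints defining $P(x)$ are affine. For $\lambda\in\Lambda_\alpha(x)$ and $y\in D$, the above conditions give

$$\langle\nabla_yL_\alpha(x,y_\alpha(x),\lambda),y-y_\alpha(x)\rangle=\sum_{\ell=1}^r\mu_\ell\,[b_\ell-\langle a_\ell,y\rangle]\ge0 .$$

Thus $y_\alpha(x)$ minimizes the strictly convex function $L_\alpha(x,\cdot,\lambda)$ on $D$, and

$$-\varphi_\alpha(x)=L_\alpha(x,y_\alpha(x),\lambda)\le L_\alpha(x,y,\lambda),\qquad\forall\,y\in D,\ \forall\,\lambda\in\Lambda_\alpha(x). \tag{1}$$

The first lemma is (1) at $y=\hat y$ and at $y=x$. As in [3], for $\lambda\in\Lambda_\alpha(x)$ we set $\lambda_i^+=\lambda_i$ if $c_i(x)>0$ and $\lambda_i^+=0$ otherwise.

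**Lemma 2.1.** *For every $\bar\alpha>0$ there is a constant $M$ such that, for all $x\in D$, $\alpha\in(0,\bar\alpha]$, $\varepsilon>0$ and $\lambda\in\Lambda_\alpha(x)$,*

*a) $\|\lambda\|_1\le M$;*

*b) $\psi_{\alpha,\varepsilon}(x)\ge\big(1/\varepsilon-\|\lambda^+\|_q\big)\,v(x)$.*

**Proof.** a) Let $K=\max_{D\times D}(|f|+\bar\alpha|h|)$ and $\kappa=-\max_i c_i(\hat y)>0$. Since $g_i(x,\hat y)\le c_i(\hat y)\le-\kappa$, inequality (1) yields

$$-K\le-\varphi_\alpha(x)\le L_\alpha(x,\hat y,\lambda)\le K-\kappa\|\lambda\|_1 .$$

So we can take $M=2K/\kappa$.

b) Since $F_\alpha(x,x)=0$ and $g_i(x,x)=c_i(x)$, inequality (1) and Hölder's inequality yield

$$-\varphi_\alpha(x)\le L_\alpha(x,x,\lambda)=\sum_{i=1}^m\lambda_ic_i(x)\le\langle\lambda^+,c^+(x)\rangle\le\|\lambda^+\|_q\,v(x),$$

which is the claim. □

The next criterion will cover all the possible outcomes of the algorithm, since it allows both constant and vanishing regularization parameters.

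**Lemma 2.2.** *Let $u^k\in D$ and $\alpha_k>0$ with $\alpha_k\to\alpha^*\in[0,\infty)$. If $v(u^k)\to0$ and $\limsup_k\varphi_{\alpha_k}(u^k)\le0$, then every cluster point $x^*$ of $\{u^k\}$ solves (EP).*

**Proof.** We have $x^*\in D$ and $v(x^*)=0$, so $x^*\in C$. Any $y\in C$ lies in $P(u^k)$, whence $F_{\alpha_k}(u^k,y)\ge-\varphi_{\alpha_k}(u^k)$. Passing to the limit along a subsequence, we find

$$f(x^*,y)+\alpha^*h(x^*,y)\ge0,\qquad\forall\,y\in C.$$

The left-hand side vanishes at $y=x^*$, which therefore minimizes it on $C$. As $\nabla_yh(x^*,x^*)=0$, the convexity of $f(x^*,\cdot)$ and the first order optimality condition give

$$f(x^*,y)\ge\langle\nabla_yf(x^*,x^*),y-x^*\rangle\ge0,\qquad\forall\,y\in C.\qquad\square$$

## 3 Solution method

The concavity type condition of [2, 3] is

$$f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge0,\qquad\forall\,x,y\in D. \tag{2}$$

We denote the corresponding expression for $h$, which may have either sign, by

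$$\rho(x,y)=h(x,y)+\langle\nabla_xh(x,y),y-x\rangle .$$

A line search only needs an upper bound on $\varphi_\alpha$ at the trial points. We obtain one by keeping the current multiplier and minimizing the Lagrangian on the fixed set $D$. No regularity of $P$, $y_\alpha$ or $\varphi_\alpha$ is then required.

**Lemma 3.1.** *Let $f$ satisfy (2), and fix $\alpha,\varepsilon>0$. There is a function $\omega:(0,1]\to\mathbb R_+$, with $\omega(t)\to0$ as $t\downarrow0$, such that*

$$\psi_{\alpha,\varepsilon}\big(x+t(y_\alpha(x)-x)\big)-\psi_{\alpha,\varepsilon}(x)\le t\,\big[-\psi_{\alpha,\varepsilon}(x)-\alpha\rho(x,y_\alpha(x))+\omega(t)\big]$$

*for all $x\in D$ and $t\in(0,1]$.*

**Proof.** By Lemma 2.1a), a compact set $B\subseteq\mathbb R^m_+$ contains $\Lambda_\alpha(x)$ for every $x\in D$. For $(x,\lambda)\in D\times B$ let $w(x,\lambda)$ be the unique minimizer of $L_\alpha(x,\cdot,\lambda)$ on $D$. The map $w$ takes values in a compact set, and its graph is closed because $L_\alpha$ is continuous. Hence $w$ is continuous, and so uniformly continuous, on $D\times B$.

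Take $x\in D$ and $\lambda\in\Lambda_\alpha(x)$, and write

$$y=y_\alpha(x)=w(x,\lambda),\qquad d=y-x,\qquad x_t=x+td\in D,\qquad w_t=w(x_t,\lambda).$$

Below, $o(t)$ denotes terms which, divided by $t$, are bounded and tend to zero as $t\downarrow0$, *uniformly in $x$ and $\lambda$*.

Since $\lambda\ge0$ and $y_\alpha(x_t)\in P(x_t)$, we have

$$L_\alpha(x_t,w_t,\lambda)\le L_\alpha(x_t,y_\alpha(x_t),\lambda)\le-\varphi_\alpha(x_t).$$

Combine this with (1) at the point $w_t$. By the mean value theorem, for some $\theta\in(0,t)$,

$$\begin{aligned}\varphi_\alpha(x_t)-\varphi_\alpha(x)&\le L_\alpha(x,w_t,\lambda)-L_\alpha(x_t,w_t,\lambda)\\&=-t\,\langle\nabla_xL_\alpha(x_\theta,w_t,\lambda),d\rangle\\&=-t\,\langle\nabla_xL_\alpha(x,y,\lambda),d\rangle+o(t).\end{aligned} \tag{3}$$

The last step uses $\|d\|_2\le\operatorname{diam}D$ and the uniform continuity of $w$ on $D\times B$ and of $\nabla_xL_\alpha$ on $D\times D\times B$. Now $\nabla_xg_i(x,y)=\nabla^2c_i(x)\,d$, and these Hessians are positive semidefinite. So (2) gives

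$$\langle\nabla_xL_\alpha(x,y,\lambda),d\rangle\ge-f(x,y)+\alpha\langle\nabla_xh(x,y),d\rangle=\varphi_\alpha(x)+\alpha\rho(x,y). \tag{4}$$

For the penalty term, the uniform continuity of $\nabla c_i$ on $D$ and $g_i(x,y)\le0$ give

$$c_i(x_t)=(1-t)\,c_i(x)+t\,g_i(x,y)+o(t)\le(1-t)\,c_i^+(x)+|o(t)| .$$

The right-hand side is non-negative, so it also bounds $c_i^+(x_t)$. Since the $p$-norm is monotone on $\mathbb R^m_+$, it follows that

$$v(x_t)-v(x)\le-t\,v(x)+o(t). \tag{5}$$

To conclude, insert (4) into (3) and add (5) divided by $\varepsilon$. □

We now restate the algorithm of [3], abbreviating $\psi_{\alpha_k,\varepsilon_k}$ to $\psi_k$.

**Algorithm**

(0) The data are $p\in[1,\infty]$, $\beta,\gamma,\delta,\eta\in(0,1)$, positive sequences $\alpha_k\downarrow0$ and $\varepsilon_k\downarrow0$, and a point $x^0\in D$. Start with $k=1$.

(1) Put $j=0$ and $z^0=x^{k-1}$.

(2) Put $y^j=y_{\alpha_k}(z^j)$ and $d^j=y^j-z^j$, and pick any $\lambda^j\in\Lambda_{\alpha_k}(z^j)$.

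(3) Stop if $d^j=0$.

(4) Perform the three tests

&emsp;a) $\psi_k(z^j)>0$,

&emsp;b) $1/\varepsilon_k\ge\|(\lambda^j)^+\|_q+\delta$,

&emsp;c) $-\psi_k(z^j)-\alpha_k\,\rho(z^j,y^j)\le-\eta\,\psi_k(z^j)$.

If one of them fails, make a *null step*: put $x^k=z^j$, increase $k$ by one and return to step 1. Otherwise, let $t_j$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with

$$\psi_k(z^j+t\,d^j)-\psi_k(z^j)\le-\beta\,t^2\,\|d^j\|_2, \tag{6}$$

put $z^{j+1}=z^j+t_jd^j$, increase $j$ by one and return to step 2.

All the iterates lie in $D$ by convexity. The following is [3, Theorem 3.2], under the assumptions of Section 1.

**Theorem 3.1.** *Let $f$ satisfy (2). Then every line search is finite, and one of the following occurs:*

*i) the algorithm stops after finitely many iterations at a solution of (EP);*

*ii) it generates an infinite sequence $\{x^k\}$, all of whose cluster points solve (EP);*

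*iii) for some fixed $k$ it generates an infinite sequence $\{z^j\}$, all of whose cluster points solve (EP).*

**Proof.** We begin with the line search. Fix $k$ and $\sigma>0$, and let $\omega$ be given by Lemma 3.1 for $\alpha_k$ and $\varepsilon_k$. Choose $\tau\in(0,1]$ such that $\omega(t)+\beta t\operatorname{diam}D\le\eta\sigma$ for all $t\in(0,\tau]$. If test c) holds and $\psi_k(z^j)\ge\sigma$, then

$$\psi_k(z^j+t\,d^j)-\psi_k(z^j)\le t\,[-\eta\sigma+\omega(t)]\le-\beta\,t^2\|d^j\|_2,\qquad\forall\,t\in(0,\tau].$$

Such a line search therefore ends with

$$t_j\ge\gamma\tau, \tag{7}$$

where $\tau$ depends on $k$ and $\sigma$ but not on $j$. By test a), every line search is covered by the choice $\sigma=\psi_k(z^j)$, and so it is finite. Consequently the algorithm stops, or makes infinitely many null steps, or runs forever with $k$ fixed.

i) Suppose that it stops at $z^j$. Then $y^j=z^j$, so $\varphi_{\alpha_k}(z^j)=0$ and $c_i(z^j)=g_i(z^j,y^j)\le0$ for all $i$. Lemma 2.2, applied to constant sequences, shows that $z^j$ solves (EP).

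ii) Suppose that it makes infinitely many null steps. Take $M$ from Lemma 2.1 with $\bar\alpha=\alpha_1$, and let $R=\max_{D\times D}|\rho|$. For all large $k$ we have $1/\varepsilon_k\ge M+\delta$, and then test b) holds because $\|\lambda^+\|_q\le\|\lambda\|_1\le M$. Thus a) or c) fails at $x^k$, which gives $\psi_k(x^k)\le0$ or $(1-\eta)\psi_k(x^k)<R\alpha_k$, respectively. Together with test b) and Lemma 2.1b), this yields

$$\delta\,v(x^k)\le\psi_k(x^k)\le\frac{R\,\alpha_k}{1-\eta}. \tag{8}$$

Since $\alpha_k\to0$ and $\varphi_{\alpha_k}\le\psi_k$, Lemma 2.2 applies to $\{x^k\}$.

iii) Suppose that it runs forever with $k$ fixed, so that the three tests hold for every $j$. The positive numbers $\psi_k(z^j)$ decrease to some $\sigma\ge0$. If $\sigma>0$, then (6) and (7) give

$$\beta\,(\gamma\tau)^2\,\|d^j\|_2\le\psi_k(z^j)-\psi_k(z^{j+1})\to0 .$$

Hence $d^j\to0$, and the compactness of $D$ implies

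$$\varphi_{\alpha_k}(z^j)=F_{\alpha_k}(z^j,z^j)-F_{\alpha_k}(z^j,z^j+d^j)\to0,\qquad c_i(z^j)\le-\langle\nabla c_i(z^j),d^j\rangle\to0 .$$

These limits force $\psi_k(z^j)\to0$, contrary to $\sigma>0$. Therefore $\sigma=0$. Test b) and Lemma 2.1b) give $\delta\,v(z^j)\le\psi_k(z^j)\to0$. Since $\varphi_{\alpha_k}\le\psi_k$, Lemma 2.2 applies to $\{z^j\}$ with the constant parameter $\alpha_k$. □

The proof departs from that of [3] in both of the infinite cases. In case ii), the original argument needs $\psi_k$ to be an exact penalty function for large $k$, which is deduced from [8]. Here the left inequality in (8), which comes from (1) at $y=x$, takes its place. In case iii), the original argument passes to the limit in Clarke derivatives and multipliers, and it treats feasible and unfeasible cluster points with two different descent estimates. Here Lemma 3.1 holds uniformly on $D$ and bounds the step sizes directly. The second estimate, [3, Theorem 3.1b)], is thus unnecessary, and so is the monotonicity condition on $h$ on which it relies.
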